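\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\PE}{PE}

\title{Empirical Bayes Weights for the RING Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ Gaussian regressions, each with its own fixed design, whose
$p\times n$ matrix of coefficients has rank $s$. For normalized designs with
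restricted eigenvalue $\kappa$, Bochkina and Ritov bounded the total prediction
error of the trace norm estimator, the RING lasso, by a multiple of
$\sigma^2snp/\kappa^2$. Later work gives $\sigma^2Ks(n+p)$, where the condition
number $K$ of the Gram matrices can be of order $p/\kappa^2$. Under the original
assumptions we choose weights for the trace norm from the data, in polynomial
time, and obtain the order $\sigma^2s\{n+p+\kappa^{-1}\sqrt{np}\log^{3/2}(n+p)\}$.
The largest eigenvalue plays no role and $s$ need not be known. For fixed
$\kappa$ this is minimax up to the logarithm. If $n/p$ or $p/n$ grows faster than
$\kappa^{-2}\log^3(n+p)$, it is minimax including the constant, for every
admissible design. We also find the exact worst-case order of the unweighted RING
lasso, which shows that no choice of its tuning parameter gives such a result.
\end{abstract}

``By indirections find directions out.'' W.~Shakespeare

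\section{Introduction}

Suppose that we observe $n$ linear regressions
\begin{equation}\label{model}
 Y_i=X_i\beta_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $X_i\in\R^{m\times p}$ are fixed, the $\varepsilon_i$ are independent
$\cN(0,\sigma^2I_m)$ vectors, and $\sigma$ is known. The only link between the
groups is that $\B=(\beta_1,\dots,\beta_n)$ has rank at most $s$, where
$1\le s\le n\wedge p$. As in compound decision theory, the losses of the groups
are added:
\[
 \PE(\hat\B)=\sigma^{-2}\sum_{i=1}^n\|X_i(\hat\beta_i-\beta_i)\|^2 .
\]
Separate least squares has risk $np$, while an oracle who knows an
$s$-dimensional space containing the $\beta_i$ has risk $ns$. The empirical Bayes
question, in the sense of Robbins~\cite{Robbins}, is how near to the oracle a
computable procedure can come.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and
$\ip{\cdot,\cdot}$ for the Frobenius norm and inner product, and $\|\cdot\|_*$ for
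the trace norm. The projection on a subspace $V$ is $P_V$, and
$P_V^\perp=I-P_V$. The letter $C$ denotes absolute constants.

Bochkina and Ritov~\cite{BR} called least squares with the penalty $\|\B\|_*$ the
RING lasso. Assume that the columns of the $X_i$ have squared length $m$ and that
their restricted eigenvalue (RE) condition holds with constant $\kappa$. The
theorem in their Section~4.4 states that, with high probability,
\begin{equation}\label{BRbound}
 \PE(\hat\B)\le \frac{Csnp}{\kappa^2},\qquad
 \|\hat\B-\B\|_*\le\frac{C\sigma s\sqrt{np}}{\kappa^2\sqrt m},\qquad
 \rank\hat\B\le 64Ks .
\end{equation}
Here $K=\phi_{\max}/\kappa^2$ and $\phi_{\max}=\max_i\|X_i\T X_i/m\|$. The noise
was later controlled in operator norm, see Rohde and Tsybakov~\cite{RT}, Negahban
and Wainwright~\cite{NW}, Koltchinskii et al.~\cite{KLT} and Bellec et
al.~\cite{BLT}. For model \eqref{model} that analysis gives
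\begin{equation}\label{known}
 \PE(\hat\B)\le CKs(n+p).
\end{equation}
This is the minimax order when $K$ is bounded~\cite{RT}. For general fixed
designs we know of no better bound in terms of the rank for a computable
estimator. However, the assumptions allow $\phi_{\max}$ to be of order $p$, as it
is for equicorrelated variables, and then \eqref{known} is no better than
\eqref{BRbound}.

The factor $K$ can be avoided in two known ways. If all groups have the same
design, reduced rank regression is computable and needs no eigenvalue condition
(Bunea et al.~\cite{BSW}, Giraud~\cite{Giraud}). For different designs, nonconvex
penalties need no lower bound on the eigenvalues~\cite{RT}, but no efficient way
to minimize them is known. Other recent work treats random designs with few
observations per group~\cite{BKF,Liu}, or estimation of the span of the $\beta_i$
under well-conditioned designs~\cite{NSXY,CCK}. Those results neither imply ours
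nor follow from them.

We consider three procedures, all under the assumptions of~\cite{BR}. In
Section~\ref{sec:ring} we show that the worst-case error of the best tuned RING
lasso is of exact order
\[
 \min\{np,\ n\sqrt{sp}/\kappa+sp/\kappa^2\}.
\]
Hence the penalty itself has to change if we want more. In
Section~\ref{sec:centre} we estimate its centre. This replaces $K$ by $\sqrt K$,
both in \eqref{known} and in the bound on the rank. In Section~\ref{sec:main} we
estimate weights for it. Our main result, Theorem~\ref{th:main}, is that the
resulting polynomial-time estimator satisfies, with probability $1-\delta$,
\begin{equation}\label{mainbound}
 \sqrt{\PE(\hat\B)}\le\sqrt{s(n\vee p)}
 +C\Bigl(\frac{s\sqrt{np}}{\kappa}\log^{3/2}\frac{n+p}{\delta}\Bigr)^{1/2}.
\end{equation}
No estimator can improve the first term, whatever the design.

For example, let $n=p$, $s=1$ and $\kappa^2=1/2$. In the worst case
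\eqref{BRbound} and \eqref{known} are of order $p^2$, and the best tuned RING
lasso has error of order $p^{3/2}$. The bound \eqref{mainbound} gives
$p\log^{3/2}p$, and the lower bound is $p$. The Appendix contains the proofs.

\section{The RING lasso}\label{sec:ring}

\subsection{The RE condition and a canonical form}

Condition RE2$(s,c_0,\kappa)$ of~\cite{BR} defines $\kappa>0$ as the minimum of
\[
 \frac{(\sum_i\|X_i\Delta_i\|^2)^{1/2}}{\sqrt m\,\|P_V\Delta\|_F}
\]
over subspaces $V\subset\R^p$ of dimension at most $s$ and matrices
$\Delta=(\Delta_1,\dots,\Delta_n)\ne0$ such that
$\|P_V^\perp\Delta\|_*\le c_0\|P_V\Delta\|_*$.

\begin{lemma}\label{lem:RE}
This constant satisfies $\kappa^2=\min_i\lambda_{\min}(X_i\T X_i/m)$.
\end{lemma}

In particular RE2 requires $m\ge p$; the same was noted for restricted isometry
in~\cite{RT}. By the lemma, the hypotheses of \eqref{BRbound} imply the following
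one, which is all that we use.

\medskip\noindent{\bf Assumption D$(\kappa)$.} For every $i$,
$\tr(X_i\T X_i)\le mp$ and $X_i\T X_i\succeq m\kappa^2I$.
\medskip

Necessarily $\kappa\le1$. Put $S_i=X_i\T X_i/(m\kappa^2)$ and
$\Theta=\kappa\sqrt m\,\B/\sigma$, and let $Z$ be the matrix of separate least
squares estimators, rescaled in the same way. Then
\begin{equation}\label{canon}
 Z=\Theta+\xi,\qquad \xi_i\sim\cN(0,S_i^{-1}),\qquad
 I\preceq S_i\preceq KI,\qquad \tr S_i\le t:=p/\kappa^2,
\end{equation}
where the columns $\xi_i$ are independent. For $D\in\R^{p\times n}$ let
$\cS D=(S_1D_1,\dots,S_nD_n)$ and $\ip{D,D'}_S=\ip{\cS D,D'}$. For this inner
product $\xi$ is a standard Gaussian vector, and $\|D\|_F\le\|D\|_S$. An estimator
$\hat\Theta$ defines $\hat\B=\sigma\hat\Theta/(\kappa\sqrt m)$, and then
$\PE(\hat\B)=\|\hat\Theta-\Theta\|_S^2$.

\subsection{The best rate attainable by tuning}

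Up to the scale of $\lambda$, the RING lasso $\hat\B_\lambda$ is given by
\[
 \hat\Theta_\lambda=\arg\min_D\bigl\{\tfrac12\|Z-D\|_S^2+\lambda\|D\|_*\bigr\}.
\]

\begin{theorem}\label{th:ring}
Let $\psi=\min\{np,\ n\sqrt{sp}/\kappa+sp/\kappa^2\}$.
\begin{enumerate}[(a)]
\item There is $\lambda\ge0$, depending only on $n,p,s,\kappa$, such that under
D$(\kappa)$ we have $\PE(\hat\B_\lambda)\le C\psi$ with probability at least
$1-2e^{-2n}$.
\item Let $m\ge p$, $\kappa^2\le1/2$ and $s\le n\wedge(p/2)$. There are designs
with columns of squared length $m$ and RE2 constant $\kappa$, and a matrix $\B$ of
rank $s$, such that $\inf_{\lambda\ge0}\PE(\hat\B_\lambda)\ge\psi/512$ with
probability at least $1/4$.
\end{enumerate}
\end{theorem}

Part (b) covers every data-driven choice of $\lambda$. Its proof plays the noise
barrier against the large signal bias, two effects identified by
Bellec~\cite{Bellec}. In part (a), and again in Lemma~\ref{lem:uniform}, we remove
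a projection of the noise before comparing it with the penalty, as Dalalyan et
al.~\cite{DHL} did for the lasso.

\section{The recentred RING lasso}\label{sec:centre}

The RING lasso is the posterior mode for a prior density proportional to
$\exp(-\lambda\|\Theta\|_*)$. The simplest empirical Bayes modification estimates
the centre of this prior. Let $\tau_0=2(\sqrt n+\sqrt p)$, obtain $\tilde\Theta$
from $Z$ by setting to zero the singular values not exceeding $\tau_0$, and put
\begin{equation}\label{recentred}
 \hat\Theta=\arg\min_D\bigl\{\tfrac12\|Z-D\|_S^2
 +2\sqrt K\tau_0\|D-\tilde\Theta\|_*\bigr\}.
\end{equation}

\begin{theorem}\label{th:centre}
Under D$(\kappa)$, with probability at least $1-2e^{-(n+p)/2}$, the estimator
\eqref{recentred} satisfies
\[
 \PE(\hat\B)\le128\sqrt K\,s(n+p),\qquad
 \|\hat\B-\B\|_*\le\frac{32\sigma s(\sqrt n+\sqrt p)}{\kappa\sqrt m},\qquad
 \rank\hat\B\le17\sqrt K\,s .
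\]
\end{theorem}

These are the three quantities in \eqref{BRbound}. The proof applies the
``slow rate'' argument of \cite[Theorem~1]{RT} to $\Theta-\tilde\Theta$, whose
trace norm is bounded independently of $\phi_{\max}$.

\section{The reweighted RING lasso}\label{sec:main}

\subsection{Definition}

Fix $\delta\in(0,1/2]$. Put $d=n\wedge p$, $N=n\vee p$,
$L=\log\{(n+p)/\delta\}\ge\log4$, and
\begin{gather*}
 \gamma=\frac{L^{3/2}\sqrt{np}}{\kappa N},\qquad
 \alpha=\min\{\tfrac12,\sqrt\gamma\},\qquad \ell=\lceil12L\rceil,\\
 \omega=24\sqrt L,\qquad \nu=\omega\sqrt{2nt},\qquad \tau=33\nu L/\alpha .
\end{gather*}
Rotate $\R^p$ so that $\sum_iS_i=\diag(a_1,\dots,a_p)$ with
$a_1\ge\dots\ge a_p$. Note that $\sum_ja_j\le nt$.

We cut a matrix $D\in\R^{p\times n}$ into blocks. Let $D_{[1]}$ consist of its
first $d$ rows. If $p>n$, let $D_{[2]}$ be the transpose of the remaining rows;
otherwise there is no second block. Thus $D_{[b]}$ is $d\times N_b$, with $N_1=n$,
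$N_2=p-n$, and $\sum_bN_b=N$ over the blocks present. The weights
\[
 W_1=\omega\diag(\sqrt{a_1+t},\dots,\sqrt{a_d+t}),\qquad W_2=\omega\sqrt t\,I_d
\]
have nonincreasing diagonals, and $\|W_b\|_F\le\nu$. For subspaces
$V_b\subset\R^d$ the penalty is
\begin{equation}\label{pen}
 \Omega_V(D)=\sum_b\|P_{V_b}^\perp W_bD_{[b]}\|_* .
\end{equation}
Trace norms with design-dependent or estimated weights appear in Foygel et
al.~\cite{FSSS} and Bach~\cite{Bach}. What is new here is the way in which the
$V_b$ are found.

\subsection{The estimator}

We first split the data by adding noise, a standard device, cf.~\cite{RY}. Given
positive numbers $w_j$ with sum one, draw independent copies $\eta_j$ of $\xi$
and form
\[
 Z+w_j^{-1/2}\eta_j-\sum_kw_k^{1/2}\eta_k .
\]
These Gaussian matrices are uncorrelated, hence independent, and the $j$th is
distributed as $\Theta+w_j^{-1/2}\xi$. We use the numbers $1-\alpha$, $\alpha/2$,
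and $\ell$ times $\alpha/(2\ell)$. To column $i$ of each of the last $\ell$
matrices we add independent $\cN(0,(2\ell/\alpha)(I-S_i^{-1}))$ noise. This gives
independent matrices
\[
 Z'=\Theta+(1-\alpha)^{-1/2}\xi',\qquad Z''=\Theta+\sqrt{2/\alpha}\,\xi'',\qquad
 Z_k=\Theta+\sqrt{2\ell/\alpha}\,E_k\quad(k\le\ell),
\]
where $\xi',\xi''$ are distributed as $\xi$ and the $E_k$ have independent
$\cN(0,1)$ entries. Let $T_{bk}=W_b(Z_k)_{[b]}$ and
$\bar T_b=\ell^{-1}\sum_kT_{bk}$. Both have mean $T_b=W_b\Theta_{[b]}$.

For each trial rank $r=1,\dots,d$ run the following algorithm, in which $P_0$
sets the first $\lfloor\alpha r\rfloor$ coordinates of $\R^d$ to zero.
\begin{enumerate}
\item For each block, let $Q_b\subset\R^{N_b}$ be the span of $r$ independent
standard Gaussian vectors.
\item Repeat for $J=\lceil25rL\rceil$ rounds:
\begin{enumerate}[(a)]
\item Let $V_b$ be spanned by the first $\lfloor\alpha r\rfloor$ coordinate vectors
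and the left singular vectors of $P_0\bar T_bP_{Q_b}$ with singular value larger
than $\tau$.
\item Compute and store the candidate
$\hat D=\arg\min_D\{\frac12\|Z'-D\|_S^2+\Omega_V(D)\}$. Put
$\Gamma_b=W_b^{-1}(\cS(Z'-\hat D))_{[b]}$.
\item For each block draw a new $x_0\sim\cN(0,I_d)$ and compute
\begin{equation}\label{power}
 v_k=P_{Q_b}^\perp\Gamma_b\T x_{k-1},\qquad x_k=P_{V_b}^\perp T_{bk}v_k,
 \qquad k=1,\dots,\ell .
\end{equation}
Afterwards enlarge $Q_b$ by $v_1,\dots,v_\ell$.
\end{enumerate}
\end{enumerate}
The \emph{reweighted RING lasso} $\hat\Theta$ is the candidate, over all $r$ and
all rounds, that minimizes $\|Z''-\hat D\|_S$.

The procedure uses $\sigma$, $\delta$ and the designs, from which $\kappa$ is
computed, but not $s$. It consists of $O(d^2L)$ semidefinite programs and
polynomially many operations of linear algebra. Polynomial time is meant in this
usual sense, with numerical precision ignored.

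\subsection{A Bayesian perspective}

This subsection is only motivation. Let $p\le n$ and omit the block index. The
prior $\exp(-\Omega_V)$ is flat on the subspace $W^{-1}V$ and shrinks in the other
directions, so $V$ is a hyperparameter common to the groups. The usual estimate of
such a subspace is by principal components, but these ignore the fact that each
group weighs its errors by a different matrix $S_i$.

We let the residuals guide the choice. The error of $\hat D$ is at most a variance
term plus $2\tr(T\Gamma\T)$. The matrix $T\Gamma\T$ has rank at most $s$, so if
its trace is large it has a large eigenvalue. The power iteration \eqref{power}
then finds a combination $v$ of the groups for which $Tv$ is far from $V$. The
noise in one step is governed by $\|W\|_F$, that is, by the traces of the $S_i$
and not by their largest eigenvalues. Each combination found increases a
determinant whose range is limited, so the bias cannot remain large.

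Several ingredients are borrowed. Chen et al.~\cite{CCF} showed the advantage of
eigenvectors of a nonsymmetric noisy matrix, Niu et al.~\cite{NSXY} used products
of independent replicas, and Hardt and Price~\cite{HP} analysed the noisy power
method for symmetric matrices. Lemma~\ref{lem:query} is the Gaussian conditioning
argument, cf.\ Bolthausen~\cite{Bolt}, and the determinant argument is familiar
from linear bandits~\cite{APS}.

\subsection{Inequalities under the RE condition}

\begin{theorem}\label{th:main}
Let D$(\kappa)$ hold and $\rank\B\le s$. With probability at least $1-\delta$ the
reweighted RING lasso satisfies \eqref{mainbound}, that is,
\[
 \frac1{nm}\sum_{i=1}^n\|X_i(\hat\beta_i-\beta_i)\|^2
 \le\frac{\sigma^2s(n\vee p)}{nm}\,(1+C\sqrt\gamma)^2,\qquad
 \gamma=\frac{L^{3/2}}{\kappa}\sqrt{\frac{n\wedge p}{n\vee p}} .
\]
\end{theorem}

The classical lower bound for a Gaussian mean provides the benchmark.

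\begin{proposition}\label{prop:lower}
For every design satisfying D$(\kappa)$, every possibly randomized estimator and
every $x>0$,
\[
 \sup_{\rank\B\le s}P\{\PE(\hat\B)\ge x\}\ge P\{\chi^2_{s(n\vee p)}\ge x\}.
\]
\end{proposition}

Thus the estimator is minimax within a factor $C(1+\gamma)$ for each design, and
within $1+o(1)$ if $\gamma\to0$. In particular, if $n\gg pL^3/\kappa^2$, its mean
squared prediction error is at most $(1+o(1))\sigma^2s/m$, the risk of the oracle.
No condition on the singular values or singular vectors of $\B$ is involved.

\begin{remark}
Replacing $X_i$ by $c_iX_iA$ and $\beta_i$ by $A^{-1}\beta_i/c_i$, with $c_i>0$
and $A$ invertible, changes neither the rank nor the loss. The theorem may be
applied after any such change. For a common design one may therefore take
$\kappa=1$.
\end{remark}

\begin{remark}
We do not know whether the term $s\sqrt{np}/\kappa$, or the logarithm, is needed
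by every polynomial-time estimator. When $n\asymp p$ and $K$ is bounded,
Theorem~\ref{th:centre} avoids the logarithm, and the choice between the two
bounds depends only on known quantities. The constants have not been optimized
and are large. Theorem~\ref{th:main} makes no claim about the rank of $\hat\B$.
\end{remark}

\appendix
\section{Appendix}

\subsection{General Gaussian results}

We use the following published facts.
\begin{enumerate}[(G1)]
\item If $f$ is a $1$-Lipschitz function of a standard Gaussian vector, and $a$ is
at least its mean or at least its median, then $P(f>a+u)\le e^{-u^2/2}$ for $u>0$
\cite{Ledoux}.
\item If $G$ is a standard Gaussian matrix with $q$ columns and $A$ is fixed, then
$\E\|AG\|\le\|A\|_F+\|A\|\sqrt q$ \cite[Proposition~10.1]{HMT}.
\item If $G$ is any centred Gaussian $d_1\times d_2$ matrix, then
$\E\|G\|\le\sqrt{2v\log(d_1+d_2)}$, where
$v=\|\E GG\T\|\vee\|\E G\T G\|$ \cite[Theorem~4.1.1]{Tropp}.
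\end{enumerate}
By Jensen's inequality, adding an independent centred matrix cannot decrease an
expected norm. By comparison of volumes, a subset of the unit ball of a
$k$-dimensional normed space contains an $\eta$-net of itself with at most
$(1+2/\eta)^k$ points.

\begin{lemma}\label{lem:query}
Let $E$ be a standard Gaussian matrix independent of a $\sigma$-field $\cF_0$. For
$j=1,\dots,q$, let the vector $v_j$ be $\cF_{j-1}$-measurable, let
$\cF_j=\sigma(\cF_{j-1},Ev_j)$, and let $Q^j$ be the span of $v_1,\dots,v_j$.
\begin{enumerate}[(a)]
\item Given $\cF_j$, the matrix $EP_{Q^j}^\perp$ is distributed as
$E'P_{Q^j}^\perp$, with $E'$ an independent copy of $E$.
\item On an extended probability space there is a standard Gaussian matrix $G$ with
$q$ columns such that $\|AEP_{Q^j}\|\le\|AG\|$ for all $A$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use induction on $j$. If $v_j\notin Q^{j-1}$, let $u_j$ be the unit vector along
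$P^\perp_{Q^{j-1}}v_j$ and put $g_j=Eu_j$. By (a) for $j-1$, given $\cF_{j-1}$ the
vector $g_j$ is standard Gaussian and independent of $EP_{Q^j}^\perp$. Since
$\cF_j=\sigma(\cF_{j-1},g_j)$, (a) holds for $j$. If $v_j\in Q^{j-1}$, put $u_j=0$
and let $g_j$ be a new independent standard Gaussian vector. The columns of
$G=(g_1,\dots,g_q)$ are then independent standard Gaussian vectors. Part (b)
follows from $EP_{Q^j}=\sum_{k\le j}g_ku_k\T$, as the nonzero $u_k$ are
orthonormal.
\end{proof}

\begin{lemma}\label{lem:anti}
If $g\sim\cN(0,1)$, $a\ne0$ and $c\in\R$, then $\E|a+cg|^{-1/2}\le2|a|^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume $c\ne0$. Let $x=|a/c|$ and let $\varphi$ be the standard normal
density. For $u\le1/2$,
\[
 P(|x+g|\le ux)\le2ux\varphi(x/2)\le4\varphi(1)u\le u .
\]
For $1/2\le u\le1$ this probability is at most $P(g\le0)\le u$. So $|a+cg|/|a|$ is
stochastically larger than a uniform variable $U$ on $(0,1)$, and $\E U^{-1/2}=2$.
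\end{proof}

\subsection{Proofs of Section \ref{sec:ring}}

If $\hat\Theta$ minimizes $\frac12\|Z-D\|_S^2+\Omega(D)$ with $\Omega$ convex, then
$\cS(Z-\hat\Theta)$ is a subgradient of $\Omega$ at $\hat\Theta$. With
$\Delta=\hat\Theta-\Theta$ this gives
\begin{equation}\label{basic}
 \|\Delta\|_S^2=\ip{\xi,\Delta}_S+\ip{\cS(Z-\hat\Theta),\Theta-\hat\Theta}
 \le\ip{\xi,\Delta}_S+\Omega(\Theta)-\Omega(\hat\Theta).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:RE}]
Since $\|P_V\Delta\|_F\le\|\Delta\|_F$, the squared ratio is at least
$\min_i\lambda_{\min}(X_i\T X_i/m)$. Equality holds when $\Delta$ has a single
nonzero column, equal to a minimizing eigenvector, and $V$ is its span.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ring}]
Note that $\psi=\min\{np,\ n\sqrt{st}+st\}$.

(a) If $\psi=np$, take $\lambda=0$ and apply (G1) to $\|\xi\|_S$. Otherwise
$k=\lfloor\sqrt{st}\rfloor$ satisfies $1\le k<p$. Let $\Pi$ project column $i$ on
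$k$ leading eigenvectors of $S_i$. By (G1),
$\|\Pi\xi\|_S\le\sqrt{nk}+2\sqrt n$ with probability at least $1-e^{-2n}$.

The columns of $M=\cS(\xi-\Pi\xi)$ are independent. Their covariance matrices have
trace at most $t$ and norm at most $t/(k+1)\le\sqrt{t/s}$. The same two bounds
then hold for the covariance of $Mv$, for any unit vector $v$. By (G1) and a
$1/2$-net of the sphere with at most $5^n$ points,
\[
 \|M\|\le\lambda:=2\sqrt t+2\sqrt{8n}\,(t/s)^{1/4}
\]
with probability at least $1-5^ne^{-4n}\ge1-e^{-2n}$.

Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is $\Delta$ projected off the
column space and the row space of $\Theta$. Then $\rank\Delta'\le2s$,
$\|\Delta'\|_F\le\|\Delta\|_S$ and
$\|\Theta+\Delta''\|_*=\|\Theta\|_*+\|\Delta''\|_*$. Hence
\[
 \|\Delta\|_*+\|\Theta\|_*-\|\Theta+\Delta\|_*\le2\|\Delta'\|_*
 \le2\sqrt{2s}\,\|\Delta\|_S .
\]
Since $\ip{\xi,\Delta}_S\le\|\Pi\xi\|_S\|\Delta\|_S+\lambda\|\Delta\|_*$,
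\eqref{basic} gives $\|\Delta\|_S\le\|\Pi\xi\|_S+2\sqrt{2s}\,\lambda$. The square
of this is at most $C(n\sqrt{st}+st)$.

(b) Let $1\le k\le\lceil p/2\rceil$, so that $s+k\le p$. Take all $S_i$ equal to
$S=\diag(1,\dots,1,a,\dots,a)$, whose last $k$ entries are
$a=1+(t-p)/k\ge t/(2k)$. The matrix $\kappa^2S$ has trace $p$ and least eigenvalue
$\kappa^2$. By the Schur--Horn theorem it has unit diagonal in some orthonormal
basis, and in that basis we get a design of the required kind. The estimator is
equivariant under rotations, so we may compute with $S$.

Let $\Theta=\theta F$, where $F=\sum_{j\le s}e_je_j\T\in\R^{p\times n}$ and
$\theta=4p\sqrt n$. The last $k$ rows of $\sqrt a\,\xi$ form a standard Gaussian
matrix $G$. The events $\|G\|_F^2\ge nk/4$ and $\ip{\xi,F}\le0$ are independent,
and each has probability at least $1/2$, because the median of $\chi^2_j$ exceeds
$j/4$. Suppose both occur, and take any $\lambda\ge0$. Optimality gives
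\[
 \Delta=\xi-\lambda S^{-1}\Gamma,\qquad \|\Gamma\|\le1,\qquad
 \ip{\Gamma,\hat\Theta_\lambda}=\|\hat\Theta_\lambda\|_* .
\]
If $\lambda^2\le a(k\vee n)/16$, the last $k$ rows show that
\[
 \|\Delta\|_S\ge\|G\|_F-\lambda\sqrt{(k\wedge n)/a}\ge\sqrt{nk}/4 .
\]
Now let $\lambda^2>a(k\vee n)/16$. We may assume $\|\Delta\|_S^2\le np$, so that
$\|\Delta\|_*\le\theta/4$. Then
$\ip{\Gamma,\Theta}\ge\|\Theta\|_*-2\|\Delta\|_*\ge\theta s/2$, and therefore
$\ip{\Delta,F}\le-\lambda s/2$. As $\|F\|_F^2=s$, we get
$\|\Delta\|_S^2\ge\lambda^2s/4$. In all cases
\[
 \|\Delta\|_S^2\ge\tfrac1{128}\min\{nk,\ st\,(1\vee n/k)\}.
\]
Take $k=\lceil p/2\rceil$ if $st\ge n^2$, and
$k=\lfloor\sqrt{st}\rfloor\wedge\lceil p/2\rceil$ otherwise. The minimum is then
at least $\psi/4$.
\end{proof}

\subsection{Proof of Section \ref{sec:centre}}

\begin{proof}[Proof of Theorem \ref{th:centre}]
Both $\xi$ and $K^{-1/2}\cS\xi$ have covariance dominated by the identity. By
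Jensen's inequality, (G2) and (G1), both have operator norm at most $\tau_0$, with
the stated probability. On this event $\rank\tilde\Theta\le s$ by Weyl's
inequality, and $\|\tilde\Theta-\Theta\|\le2\tau_0$. So
$h:=\|\tilde\Theta-\Theta\|_*\le4s\tau_0$.

Put $\lambda=2\sqrt K\tau_0$. We have
$\ip{\xi,\Delta}_S\le\lambda\|\Delta\|_*/2$ and
$\|\hat\Theta-\tilde\Theta\|_*\ge\|\Delta\|_*-h$. Therefore \eqref{basic} gives
\[
 \|\Delta\|_S^2+\tfrac\lambda2\|\Delta\|_*\le2\lambda h\le16\sqrt K\,s\tau_0^2,
\]
which proves the first two inequalities.

Let $\hat r=\rank(\hat\Theta-\tilde\Theta)$. The subgradient $\cS\xi-\cS\Delta$ has
at least $\hat r$ singular values equal to $\lambda$. So $\cS\Delta$ has at least
$\hat r$ singular values of size $\lambda/2$ or more, and
\[
 \hat rK\tau_0^2\le\|\cS\Delta\|_F^2\le K\|\Delta\|_S^2\le16K^{3/2}s\tau_0^2 .
\]
Hence $\rank\hat\Theta\le s+16\sqrt K\,s$.
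\end{proof}

\subsection{Proofs of Section \ref{sec:main}}

The first lemma bounds the variance term for all choices of $V$ at once. Let $U_b$
be the row space of $\Theta_{[b]}$, which is nonrandom and has dimension at most
$s$. Put
\[
 \Omega_V'(D)=\sum_b\|P_{V_b}^\perp W_bD_{[b]}P_{U_b}^\perp\|_* .
\]

\begin{lemma}\label{lem:uniform}
There is a nonrandom $\rho\le\sqrt{sN}(1+C\sqrt\gamma)$ such that, with probability
at least $1-\delta/5$,
\[
 \ip{\xi',D}_S\le\rho\|D\|_S+\tfrac12\Omega_V'(D)
\]
for all $D$ and all $V$ with $\dim V_b\le(1+\alpha)s$.
\end{lemma}

\begin{proof}
Let $M=\cS\xi'$ and $G_b=W_b^{-1}M_{[b]}$. The columns of $M$ are independent
$\cN(0,S_i)$ vectors, and $\E MM\T=\diag(a_j)$. Hence the four matrices
$\omega^2\E G_bG_b\T$ and $\omega^2\E G_b\T G_b$ are diagonal. Their diagonal
entries are of three kinds. Those indexed by a group $i$ are at most
$\tr(S_i)/t$. Those indexed by a variable $j\le d$ equal $a_j/(a_j+t)$. Those
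indexed by a variable $j>n$ equal $a_j/t\le n/j$. All are at most one, so by (G3)
\begin{equation}\label{Gb}
 \E\|G_b\|\le\sqrt{2L}/\omega<1/16 .
\end{equation}

Enlarging $V_b$ decreases $\Omega'_V$, so we may assume that
$\dim V_b=r_0:=d\wedge\lfloor(1+\alpha)s\rfloor$. By homogeneity it suffices to
bound
\[
 h_V=\sup_{\|D\|_S\le1}\bigl\{\ip{\xi',D}_S-\tfrac12\Omega_V'(D)\bigr\},
\]
which is a $1$-Lipschitz function of $\xi'$ for the norm $\|\cdot\|_S$.

Fix $V$. The null space of $\Omega'_V$ has dimension at most $k_0=r_0N+2sd$. Let
$\Pi$ be the projection on it that is orthogonal for $\ip{\cdot,\cdot}_S$, and
define $G_b'$ like $G_b$, with $\xi'-\Pi\xi'$ in place of $\xi'$. The linear form
\[
 D\mapsto\ip{\xi'-\Pi\xi',D}_S=\sum_b\ip{G_b',W_bD_{[b]}}
\]
vanishes on the null space. Hence $G_b'=P_{V_b}^\perp G_b'P_{U_b}^\perp$, and the
form is at most $\Omega_V'(D)\max_b\|G_b'\|$. So $h_V\le\|\Pi\xi'\|_S$ whenever
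$\max_b\|G'_b\|\le1/2$.

Since $\Pi\xi'$ is independent of $\xi'-\Pi\xi'$, \eqref{Gb} holds for $G_b'$ too.
By Markov's inequality $P(\max_b\|G_b'\|>1/2)\le1/4$. Also
$P(\|\Pi\xi'\|_S>\sqrt{k_0}+2)\le e^{-2}<1/4$. Thus the median of $h_V$ is at most
$\sqrt{k_0}+2$, and (G1) gives
\[
 P(h_V>\sqrt{k_0}+2+u)\le e^{-u^2/2}.
\]

Take a $1/(2\nu)$-net, in operator norm, of the $d\times r_0$ matrices with
orthonormal columns. It yields at most $(5\nu)^{4sd}$ choices $V'$ such that every
$V$ has one with $\max_b\|P_{V_b}-P_{V_b'}\|\le1/\nu$. If $\|D\|_S\le1$, then
$\|W_bD_{[b]}\|_*\le\|W_b\|_F\|D\|_F\le\nu$, so $|h_V-h_{V'}|\le1$. A union bound
proves the claim with
\[
 \rho=\sqrt{k_0}+3+\{8sd\log(5\nu)+2\log(5/\delta)\}^{1/2}.
\]
Finally, $\log(5\nu)\le CL/\kappa$, $dL/\kappa\le\gamma N$ and
$\alpha\le\sqrt\gamma$, which gives the bound on $\rho$.
\end{proof}

We turn to the bias, and consider only the run with $r=s$. Since $\Omega_V$ is a
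seminorm, optimality in step 2(b) says that
\[
 \ip{\cS(Z'-\hat D),D}=\sum_b\ip{\Gamma_b,W_bD_{[b]}}\le\Omega_V(D)
 \quad\text{for all }D,
\]
with equality at $\hat D$. Consequently
\begin{equation}\label{KKT}
 \|\Gamma_b\|\le1,\qquad P_{V_b}\Gamma_b=0,\qquad
 \ip{\cS(Z'-\hat D),\hat D}=\Omega_V(\hat D).
\end{equation}

Fix a block $b$ and stack $(E_1)_{[b]},\dots,(E_\ell)_{[b]}$ into one
$\ell d\times N_b$ matrix $E$. The run uses $E$ only through its products with the
vectors that generate $Q_b$. Each such vector is determined by the earlier
products and by the $\sigma$-field $\cF_0$ generated by $Z'$, the noise of the
other block, and the Gaussian vectors drawn in steps 1 and 2(c). Therefore
Lemma~\ref{lem:query} applies. As $J\le26sL$ and $\ell\le13L$, the number of
vectors is
\begin{equation}\label{count}
 q=s+J\ell\le(19L)^2s .
\end{equation}

In the next lemma the index $b$ is omitted, and $V$, $\Gamma$, $Q$ have their
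values at the start of step 2(c) of a given round.

\begin{lemma}\label{lem:power}
Let $R=P_V^\perp T$ and $H=RP_Q^\perp\Gamma\T$. The probability that
$\tr H>256s\tau$, and yet $\|Rv_k\|\le3\tau\|v_k\|$ for all $k\le\ell$, is at most
$4\cdot2^{-\ell}$.
\end{lemma}

\begin{proof}
Condition on $V,\Gamma,Q$, which are independent of the current $x_0$, and assume
$\tr H>256s\tau$. By Lemma~\ref{lem:query}(a), the restrictions of the matrices
$(E_k)_{[b]}$ to $Q^\perp$ are standard Gaussian, independent of each other and of
$x_0$. The vector $v_k$ lies in $Q^\perp$ and depends only on $x_0$ and the first
$k-1$ restrictions. Hence
\[
 x_k=Rv_k+\|v_k\|\zeta_k=Hx_{k-1}+\|v_k\|\zeta_k,
\]
where, given the earlier steps, $\zeta_k$ is a centred Gaussian vector with
$\E\|\zeta_k\|\le\sqrt{2\ell/\alpha}\,\|W\|_F\le\tau$. (Put $\zeta_k=0$ if
$v_k=0$.)

We first bound $\|x_\ell\|$ from above. By \eqref{KKT}, $\|v_k\|\le\|x_{k-1}\|$. If
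$\|Rv_k\|\le3\tau\|v_k\|$ for all $k$, it follows that
\begin{equation}\label{upper}
 \|x_\ell\|\le\Lambda:=\|x_0\|\prod_{k\le\ell}(3\tau+\|\zeta_k\|).
\end{equation}
We have $\E\Lambda\le\sqrt d\,(4\tau)^\ell$ and $\sqrt d\le2^\ell$. So
$\Lambda\le(16\tau)^\ell$, except with probability $2^{-\ell}$.

Next we bound $\|x_\ell\|$ from below. Since $\rank H\le s$, there is an eigenvalue
$\mu\in\mathbb C$ of $H$ with $|\mu|>256\tau$. Choose a unit vector
$w\in\mathbb C^d$ with $w\T H=\mu w\T$. Multiplying $w$ by $\sqrt{-1}$ if
necessary, assume that $\|\operatorname{Re}w\|^2\ge1/2$. Let
$f_k=\operatorname{Re}(\mu^{-k}w\T x_k)$. Then $f_0$ is centred normal with
variance at least $1/2$, so $\E|f_0|^{-1/2}\le3$. Moreover,
\[
 f_k=f_{k-1}+\|v_k\|\operatorname{Re}(\mu^{-k}w)\T\zeta_k,
\]
and the increment is conditionally centred normal. Lemma~\ref{lem:anti}, applied
$\ell$ times, gives $\E|f_\ell|^{-1/2}\le3\cdot2^\ell$. By Markov's inequality
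$|f_\ell|>16^{-\ell}$, except with probability $3\cdot2^{-\ell}$. In that case
$\|x_\ell\|\ge|\mu|^\ell|f_\ell|>(16\tau)^\ell$.

Thus \eqref{upper} can hold only on the union of the two exceptional events.
\end{proof}

\begin{lemma}\label{lem:round}
With probability at least $1-3\delta/5$, the run with $r=s$ has a round in which
$\dim V_b\le(1+\alpha)s$ and $\ip{\Gamma_b,T_b}\le258s\tau$ for each block $b$.
\end{lemma}

\begin{proof}
We introduce three events, each of probability at least $1-\delta/5$.

\emph{The noise on $Q_b$.} The diagonal of $W_b$ is nonincreasing, so
$\|P_0W_b\|^2\le\nu^2/(\alpha s)$. Also
$\bar T_b-T_b=\sqrt{2/\alpha}\,W_b\,\ell^{-1/2}(I,\dots,I)E$. Apply
Lemma~\ref{lem:query}(b) with \eqref{count}, then (G2), and (G1) with $u=3L$.
Except with probability $e^{-9L^2/2}\le\delta/10$ per block, in all rounds
\[
 \|P_0(\bar T_b-T_b)P_{Q_b}\|
 \le\sqrt{\frac2\alpha}\Bigl\{\nu+\frac{\nu}{\sqrt{\alpha s}}(19L\sqrt s+3L)\Bigr\}
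 \le\tau .
\]
Since $\rank T_b\le s$, step 2(a) then retains at most $s$ singular vectors. The
discarded singular values are at most $\tau$, so in all rounds
\begin{equation}\label{Vgood}
 \dim V_b\le(1+\alpha)s,\qquad \|P_{V_b}^\perp T_bP_{Q_b}\|\le2\tau .
\end{equation}

\emph{The initial $Q_b$.} Let $s'=\rank T_b$; if $s'=0$, then \eqref{init} below is
trivial. Let the columns of $U$ be an orthonormal basis of $U_b$, and let $G$
consist of the first $s'$ vectors of step 1. The matrix $U\T G$ is square and
standard Gaussian. The distance $h_j$ of its $j$th column from the span of the
others is distributed as $|\cN(0,1)|$, and
$\|(U\T G)^{-1}\|_F^2=\sum_jh_j^{-2}$. Except with probability $\delta/10$ per
block, $\min_jh_j\ge\delta/(20d)$ and $\|G\|_F^2\le20dN/\delta$. Since
$P_{Q_b}\succeq GG\T/\|G\|_F^2$, we then have
\[
 U\T P_{Q_b}U\succeq\frac{\delta^3}{8000\,d^4N}\,I\succeq e^{-12L}I,
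\]
and so
\begin{equation}\label{init}
 T_bP_{Q_b}T_b\T\succeq e^{-12L}\,T_bT_b\T .
\end{equation}

\emph{The power iterations.} Except with probability $8J2^{-\ell}\le\delta/5$, the
event of Lemma~\ref{lem:power} occurs in no round and for no block.

Assume that all three events hold, and define
\[
 \Phi_b(Q)=\log\det(I+\tau^{-2}T_bP_QT_b\T).
\]
This is nondecreasing in $Q$. By \eqref{init} and $\rank T_b\le s$, the value
$\Phi_b(Q_b)$ increases by at most $12sL$ during the whole run.

Suppose that $\ip{\Gamma_b,T_b}>258s\tau$ in some round, and omit $b$. By
\eqref{KKT} and \eqref{Vgood},
\[
 \ip{\Gamma,T}=\tr(RP_Q\Gamma\T)+\tr H\le\|RP_Q\|_*+\tr H\le2s\tau+\tr H .
\]
So $\tr H>256s\tau$, and the enlarged $Q$ contains a unit vector $v$, orthogonal to
the old $Q$, with $\|Rv\|>3\tau$. With the old $Q$, put $A=\tau^2I+TP_QT\T$ and
$u=Rv/\|Rv\|$. As $u\perp V$, we have $u\T Tv=\|Rv\|$, and $u\T Au\le5\tau^2$ by
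\eqref{Vgood}. By the formula for a rank one update of a determinant and the
Cauchy--Schwarz inequality, $\Phi$ increases in this round by at least
\[
 \log\{1+(Tv)\T A^{-1}Tv\}\ge\log\Bigl\{1+\frac{(u\T Tv)^2}{u\T Au}\Bigr\}
 \ge\log\frac{14}5>1 .
\]
Each block therefore has at most $12sL$ such rounds. Since $J>24sL$, some round is
of this kind for neither block.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Assume the events of Lemmas~\ref{lem:uniform} and~\ref{lem:round}. Let $\hat D$ be
the candidate from the round given by Lemma~\ref{lem:round}, and put
$\Delta=\hat D-\Theta$ and $c=(1-\alpha)^{-1/2}\le\sqrt2$. The identity in
\eqref{basic}, applied to $Z'$, and \eqref{KKT} give
\[
 \|\Delta\|_S^2=c\ip{\xi',\Delta}_S+\sum_b\ip{\Gamma_b,T_b}-\Omega_V(\hat D).
\]
Because $\Theta_{[b]}P_{U_b}^\perp=0$, we have
$\Omega'_V(\Delta)=\Omega_V'(\hat D)\le\Omega_V(\hat D)$. Lemma~\ref{lem:uniform}
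thus yields $\|\Delta\|_S^2\le c\rho\|\Delta\|_S+516s\tau$, and hence
\[
 \|\Delta\|_S^2\le c^2\rho^2+1032\,s\tau .
\]
Here $c^2\le1+2\alpha$, and $\tau\le CN\gamma/\alpha\le CN(2\gamma+\sqrt\gamma)$.
Therefore the candidate $D^*$ closest to $\Theta$ satisfies
\[
 \|D^*-\Theta\|_S\le\sqrt{sN}\,(1+C\sqrt\gamma).
\]

It remains to account for the final selection. There are at most $26d^2L$
candidates, and they are independent of $\xi''$. With probability at least
$1-\delta/5$, every candidate $D$ satisfies
$\ip{\xi'',D-D^*}_S\le C\sqrt L\,\|D-D^*\|_S$. By the definition of $\hat\Theta$,
\begin{align*}
 \|\hat\Theta-\Theta\|_S^2-\|D^*-\Theta\|_S^2
 &\le2\sqrt{2/\alpha}\,\ip{\xi'',\hat\Theta-D^*}_S\\
 &\le C\sqrt{L/\alpha}\,\bigl(\|\hat\Theta-\Theta\|_S+\|D^*-\Theta\|_S\bigr).
\end{align*}
So $\|\hat\Theta-\Theta\|_S\le\|D^*-\Theta\|_S+C\sqrt{L/\alpha}$. Since
$\gamma\ge\sqrt{d/N}$, we have $1/\alpha\le2+N^{1/4}\le3\sqrt{np}$, and thus
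$L/\alpha\le3\gamma N$. This proves the bound. The exceptional probabilities add
up to at most $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Consider the matrices supported on the first $s$ rows if $n\ge p$, and on the first
$s$ columns otherwise. They have rank at most $s$ and form a linear space of
dimension $sN$, which we equip with $\ip{\cdot,\cdot}_S$. Give $\Theta$ the prior
$\cN(0,a^2I)$ on this space. Projecting an estimator on the space does not
increase its loss. The posterior is normal with covariance $a^2(1+a^2)^{-1}I$, and
among balls of a given radius the one centred at its mean has the largest mass. So
the Bayes probability that $\PE\ge x$ is at least
$P\{a^2(1+a^2)^{-1}\chi^2_{sN}\ge x\}$. Let $a\to\infty$.
\end{proof}

\end{document}
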